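# Causal clustering without local asymptotics: the worst-case mean-squared error on every network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viviano et al. (2023) choose the clusters of a network experiment by minimizing a penalized cut. They show that it approximates the worst-case mean-squared error (MSE) when the spillover size times the squared maximum degree is small. We remove this restriction. Suppose that no cluster dominates the variance and that spillovers are at most half the outcome range. Then, on every network, the worst-case MSE is asymptotically their objective plus the value of an explicit linear program, which can be estimated from a sample of constant size. We give a necessary and sufficient condition for the new term to be negligible, and the exact order of their approximation error for every weight on the bias. In particular, for balanced clusters their objective is asymptotically exact, for spillovers of any size, once the maximum degree is small relative to the number of clusters. We also treat non-local interference.

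## 1 Introduction

When a subsidy, a message or a product feature reaches people through their contacts, experimenters often randomize groups rather than individuals. Large groups keep spillovers within a treatment arm, which reduces bias. Small groups supply more independent draws, which reduces variance. Choosing a partition requires knowing the total cost of each candidate.

Viviano et al. (2023) compute this cost for the difference-in-means estimator of the global treatment effect. Let $\sigma^2$ be the sum of squared cluster shares, and let $\beta$ be the worst-case bias, which is a weighted cut. After a normalization, their Theorem 3.3 says that for $K\to\infty$ clusters of comparable size,

$$
\text{worst-case MSE}=(\sigma^2+\beta^2)\,(1+O(\varepsilon))\qquad\text{if}\quad \limsup\ \phi\min\{n,\Delta^2\}\le\varepsilon. \tag{1}
$$

Here $n$ is the number of units, $\Delta$ the maximum degree and $\phi$ the spillover size. Their algorithm and their design comparisons rest on (1). The condition is demanding: in a large network with $\Delta=5000$, one has $\varepsilon\ge1$ as soon as $\phi\ge4\cdot10^{-8}$.

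We keep their model, design and estimator, and improve (1) in three ways.

First, we obtain a formula with no restriction on the network (Theorem 3.1):

$$
\text{worst-case MSE}=(\sigma^2+\beta^2+\mathcal J)\,(1+o(1)).
$$

The term $\mathcal J$ arises because a unit with neighbors in many clusters is exposed to much of the random imbalance between the arms. Its spillover can therefore push the estimate in the same direction as that imbalance.

Second, we determine when $\mathcal J$ can be dropped. We give finite-sample bounds with explicit constants, and a necessary and sufficient condition. Asymptotically, dropping $\mathcal J$ costs at most the factor $1+\sqrt{2/\pi}$, and this factor is attained.

Third, we replace $O(\varepsilon)$ by the exact order of the error (Theorem 3.5). For balanced clusters, $\sigma^2+\beta^2$ can fail only if both $\Delta\gtrsim K$ and $\phi\gtrsim K^{-1/2}$. For the worst-case variance alone, the right small parameter is $\phi\sqrt{\min\{\Delta,K\}}$.

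Section 4 draws the consequences for design. Section 5 covers endogenous peer effects and interference that decays with distance, two cases that Viviano et al. leave open.

### 1.1 Related literature

**Optimized designs.** Graph cluster randomization goes back to Ugander et al. (2013). The objective $\sigma^2+\beta^2$, the bias formula and the linear least favorable outcomes are due to Viviano et al. (2023), the closest work. Brennan et al. (2022) minimize worst-case bias. Chen et al. (2023) and Thiyageswaran et al. (2026) optimize the covariance of the assignments, using upper bounds on the MSE in other outcome models. We seek the worst-case MSE itself, including its leading constant.

**Minimax rates and estimators.** Leung (2022, 2023) derives the order of the error for spatial cluster designs. Kandiros et al. (2026) bound the minimax risk over designs and estimators. Delarue and Lobel (2026) optimize estimator weights under Bernoulli assignment on vertex-transitive graphs. We know of no earlier result that identifies $\mathcal J$ or the range in which (1) holds.

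**Tools.** The problem defining $\mathcal J$ resembles the agreement problem of Mossel and O'Donnell (2005). We use the reduction of binary quadratic problems to cuts (Picard and Ratliff, 1975), threshold rounding (Lovász, 1983), and smoothing by the noise operator (O'Donnell, 2014). Inequality (11) is the variance drop lemma of Madiman and Barron (2007). Sampling dense optimization problems is an established idea (Alon et al., 2003); here we need a sample size that does not grow with the number of strategies of a unit.

## 2 Setup

### 2.1 Potential outcomes and spillovers

Units $1,\dots,n$ form an undirected network without loops, with neighborhoods $\mathcal N_i$. Put $L_{ij}=1\{j\in\mathcal N_i\}/\max\{1,|\mathcal N_i|\}$. Unit $i$ has outcome $\mu_i(d)$ under the assignment $d\in\{0,1\}^n$. The estimand is $\tau=n^{-1}\sum_i[\mu_i(\mathbf 1)-\mu_i(\mathbf 0)]$.

**Assumption 1 (Outcome class).** Fix $\psi_L<\psi_R$ and $0\le\phi\le\psi_R-\psi_L$. The class $\mathcal M$ consists of all $\mu$ such that each $\mu_i$ takes values in $[\psi_L,\psi_R]$, depends only on the treatments in $\{i\}\cup\mathcal N_i$, and satisfies

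$$
|\mu_i(d)-\mu_i(d_i\mathbf 1)|\le\phi\sum_jL_{ij}1\{d_j\ne d_i\}.
$$

This combines Assumptions 1 and 2 of Viviano et al. By rescaling, and changing signs if necessary, we take $\psi_R=1/2\ge|\psi_L|$. Then $\phi\le1$. In their notation, $\phi=\bar\phi_n/\bar\psi^{1/2}$ and risks are divided by $\bar\psi$.

Some lower bounds need one more condition, which we invoke explicitly.

**Assumption 2 (Half range).** $2\phi\le\psi_R-\psi_L$.

### 2.2 Design and estimator

A clustering assigns unit $i$ to cluster $c(i)\in\{1,\dots,K\}$. Cluster $k$ holds a share $p_k$ of the units. Draw independent uniform signs $s_1,\dots,s_K$, set $D_i=(1+s_{c(i)})/2$, and let

$$
\hat\tau=\frac2n\sum_is_{c(i)}\mu_i(D),\qquad
\mathcal B_\lambda=\sup_{\mu\in\mathcal M}\Big\{\operatorname{Var}\hat\tau+\lambda(\mathbb E\hat\tau-\tau)^2\Big\}.
$$

The worst-case MSE is $\mathcal B_1$. The objective of Viviano et al. is $\mathcal B^*_\lambda=\sigma^2+\lambda\beta^2$, where

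$$
\sigma^2=\sum_kp_k^2,\qquad \beta_i=\phi\sum_jL_{ij}1\{c(j)\ne c(i)\},\qquad\beta=\frac1n\sum_i\beta_i.
$$

If $\beta=0$ then $\mathcal B_\lambda=\sigma^2$ exactly, so we assume $\beta>0$. Let $I,I'$ be independent random units, independent of $s$, with $\Pr(I=i)=\Pr(I'=i)=\beta_i/(n\beta)$.

Let $V_i$ be the set of clusters that meet $\{i\}\cup\mathcal N_i$. A family of functions $(f_i)$ of $s$ is *local* if each $f_i$ depends only on $(s_k)_{k\in V_i}$. Define

$$
\bar p=\max_kp_k,\qquad \eta=\frac{\bar p}{\sigma},\qquad
\rho_i=\frac1\sigma\Big(\sum_{k\in V_i}p_k^2\Big)^{1/2},\qquad\rho=\mathbb E\rho_I .
$$

Both $\eta$ and $\rho$ lie in $[0,1]$, and both depend only on the network and the clustering. The condition $\eta\to0$ says that no cluster dominates $\sigma^2$. Under the balance condition $\bar p\le\bar\gamma/K$ of Viviano et al.,

$$
\eta\le\bar\gamma K^{-1/2},\qquad \rho_i\le\bar\gamma\sqrt{|V_i|/K}. \tag{2}
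$$

## 3 Worst-case MSE of a given clustering

### 3.1 A formula for every network

Let $Z=\sum_kp_ks_k$ be the imbalance between the arms, and define

$$
\mathcal J=\max_{f\text{ local},\ |f_i|\le1}\Big\{2\beta\,\mathbb E[Zf_I]-\beta^2\,\mathbb E|f_I-f_{I'}|\Big\}\ \ge0. \tag{3}
$$

This is a linear program in the values of the $f_i$. One can read $f_i$ as the direction in which the spillover on unit $i$ moves the estimate. The first term rewards alignment with $Z$. The second charges for disagreement between units, since opposite spillovers cancel.

**Theorem 3.1 (Worst-case MSE).** There is an absolute constant $C$ such that, under Assumptions 1 and 2, every network and every clustering satisfy

$$
\big|\mathcal B_1-(\sigma^2+\beta^2+\mathcal J)\big|\le C\eta^{1/3}(\sigma^2+\beta^2).
$$

Appendix A.2 gives the proof.

Program (3) is large, but a small sample determines its value. Draw independent copies $I_1,\dots,I_M$ of $I$. For each nonempty $A\subseteq\{1,\dots,M\}$, let $v_A$ be the sum of $p_k^2$ over the clusters $k$ with $\{j:k\in V_{I_j}\}=A$. Given the sample, take independent $G_A\sim N(0,v_A)$, put $G=\sum_AG_A$, and set

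$$
\mathcal J_M=\sup_f\Big\{\frac{2\beta}M\sum_j\mathbb E[Gf_j]-\frac{\beta^2}{M(M-1)}\sum_{j\ne j'}\mathbb E|f_j-f_{j'}|\Big\}.
$$

Here $f_j$ ranges over $[-1,1]$-valued functions of $(G_A)_{A\ni j}$.

**Theorem 3.2 (Evaluation by sampling).** For $M\ge2$ and an absolute constant $C$,

$$
\mathbb E|\mathcal J_M-\mathcal J|\le C\,(M^{-1/2}+2^M\eta)(\sigma^2+\beta^2).
$$

The same bound holds for a discretization of $\mathcal J_M$ that is a finite linear program whose size depends only on $M$.

Appendix A.3 gives the proof.

### 3.2 Comparison with the penalized cut

**Theorem 3.3 (Finite-sample bounds).** Under Assumption 1, for every network, every clustering and every $\lambda\ge1$,

$$
-2\eta\,\sigma\beta\le\mathcal B_\lambda-\mathcal B_\lambda^*\le2\big(\sqrt{2/\pi}\,\rho+3\eta\big)\sigma\beta .
$$

In particular, $1-\eta\le\mathcal B_\lambda/\mathcal B^*_\lambda\le1+\sqrt{2/\pi}\,\rho+3\eta$.

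**Corollary 3.4 (Necessary and sufficient condition).** Under Assumptions 1 and 2, along any sequence with $\eta\to0$,

$$
\mathcal B_1/\mathcal B_1^*\to1\quad\Longleftrightarrow\quad\rho\,\min\{\beta/\sigma,\ \sigma/\beta\}\to0 .
$$

Appendix A.4 proves both statements.

**Example 3.1 (A large platform).** Take $n=10^9$, $\Delta=5000$ and $10^7$ equal clusters. Theorem 3.3 and (2) give $0.999\le\mathcal B_1/\mathcal B_1^*\le1.019$ for every admissible $\phi$.

**Example 3.2 (Sharpness of the constant).** Suppose all units with $\beta_i>0$ have the same set $V_i=V$. Then $f_i=\operatorname{sign}(\sum_{k\in V}p_ks_k)$ maximizes the first term of (3) and makes the second vanish. By the normal approximation (4) below,

$$
\mathcal J=2\sqrt{2/\pi}\,\rho\sigma\beta+O(\eta\sigma\beta).
$$

For individual randomization on the complete graph with $\phi=n^{-1/2}$, we have $\rho=1$ and $\sigma=\beta$. Hence $\mathcal B_1/\mathcal B_1^*\to1+\sqrt{2/\pi}\approx1.80$.

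### 3.3 The exact order of the approximation error

Fix $\bar\gamma\ge1$ and $\lambda\ge0$. Let $\mathcal E_\lambda(\phi,\Delta,K)$ be the supremum of $|\mathcal B_\lambda/\mathcal B^*_\lambda-1|$ over all $n$, all networks with degrees at most $\Delta$, and all clusterings with $K$ clusters and $\bar p\le\bar\gamma/K$. Write

$$
m=\min\{\Delta+1,K\},\qquad x=\phi\sqrt m,\qquad\kappa=m/K.
$$

Put $r_0=x+x^2$ and, for $\lambda>0$,

$$
r_\lambda=\min\{\phi,K^{-1/2}\}+\min\{x,\kappa\}+
\begin{cases}
\min\{x^2\kappa,1\},&0<\lambda<1,\\
\min\{x\kappa,\sqrt\kappa\},&\lambda=1,\\
0,&\lambda>1.
\end{cases}
$$

**Theorem 3.5 (Sharp rates).** There is $C=C(\lambda,\bar\gamma)$ such that $\mathcal E_\lambda\le Cr_\lambda$ under Assumption 1. If Assumption 2 also holds and $m\ge C$, then $\mathcal E_\lambda\ge r_\lambda/C$.

Appendix A.5 gives the proof. Since $r_\lambda\le3x+x^2$ and $x\le\sqrt2\,\phi\min\{n,\Delta^2\}$, the theorem contains (1) and its version for each $\lambda$. Under its hypotheses, as $K\to\infty$, the thresholds are as follows.

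| Criterion | $\mathcal E_\lambda\to0$ if and only if |
|---|---|
| Variance, $\lambda=0$ | $\phi^2m\to0$ |
| $0<\lambda<1$ | $\phi^2m^2/K\to0$ |
| $\lambda\ge1$, including the MSE | $\min\{\phi^2K,\ \Delta/K\}\to0$ |

The MSE formula thus remains valid long after the variance formula fails. Spillovers can raise the variance appreciably only by changing sign with the assignment, and doing so reduces the bias. Bounding bias and variance separately misses this trade-off.

## 4 Choice of the clustering

Theorem 4.2 of Viviano et al. certifies that the output of their semidefinite algorithm is within an observed factor $\Gamma$ of the minimum of $\mathcal B^*_\lambda$. We can now certify the true risk in finite samples.

**Corollary 4.1.** Let Assumption 1 hold, let $\lambda\ge1$, and let $\mathfrak C$ be a family of clusterings with $\eta\le\bar\eta<1$. If $\mathcal B_\lambda^*(\hat{\mathcal C})\le\Gamma\min_{\mathfrak C}\mathcal B_\lambda^*$, then

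$$
\frac{\mathcal B_\lambda(\hat{\mathcal C})}{\min_{\mathfrak C}\mathcal B_\lambda}\le\Gamma\,\frac{1+\sqrt{2/\pi}\,\rho(\hat{\mathcal C})+3\eta(\hat{\mathcal C})}{1-\bar\eta}.
$$

Under Assumption 2, as $\bar\eta\to0$, a minimizer of $\sigma^2+\beta^2+\mathcal J$ over $\mathfrak C$ has worst-case MSE within a factor $1+O(\bar\eta^{1/3})$ of the best in $\mathfrak C$.

The two claims follow by applying Theorem 3.3 and Theorem 3.1, respectively, to the chosen clustering and to an optimal one.

## 5 Extensions to non-local interference

Outcomes still lie in $[\psi_L,\psi_R]$, but they may now depend on all treatments.

### 5.1 Endogenous peer effects

Let $W$ be a nonnegative matrix with zero diagonal and row sums at most $\psi_R-\psi_L$. Let $\mathcal M_W$ consist of all $\mu$ with

$$
|\mu_i(d)-\mu_i(d')|\le\sum_jW_{ij}|d_j-d_j'|\quad\text{whenever }d_i=d_i'.
$$

This is a weighted version of the class in Delarue and Lobel (2026). Put $\beta_W=n^{-1}\sum_{i,j}W_{ij}1\{c(i)\ne c(j)\}$.

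**Theorem 5.1.** For every such $W$ and every clustering,

$$
1-\eta\le\frac{\sup_{\mu\in\mathcal M_W}\mathbb E(\hat\tau-\tau)^2}{\sigma^2+\beta_W^2}\le1+3\eta .
$$

No extra term appears, however dense $W$ is.

**Example 5.1.** Let $Y_i=F_i(d_i,(Ld)_i,(LY)_i)$, where $F_i$ takes values in $[\psi_L,\psi_R]$ and has Lipschitz constants $\gamma_0,\gamma_1,\gamma$ in its three arguments, with $\gamma<1$. The equilibrium is unique by contraction, and entrywise

$$
|Y(d)-Y(d')|\le(\mathrm{Id}-\gamma L)^{-1}(\gamma_0\mathrm{Id}+\gamma_1L)\,|d-d'|.
$$

If $(\gamma_1+\gamma\gamma_0)/(1-\gamma)\le\psi_R-\psi_L$, these outcomes lie in $\mathcal M_W$, where $W$ is the off-diagonal part of $(\gamma_1+\gamma\gamma_0)\sum_{g\ge1}\gamma^{g-1}L^g$. The peer effect $\gamma$ need not tend to zero.

### 5.2 Interference that decays with distance

Let $\psi_R-\psi_L\ge\theta_0\ge\theta_1\ge\cdots$, with $\theta_g\to0$. Following Leung (2022), let $\mathcal M_\theta$ consist of all $\mu$ with $|\mu_i(d)-\mu_i(d')|\le\theta_g$ whenever $d$ and $d'$ agree on the ball of radius $g$ around $i$.

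For $g\ge1$, let $V_{ig}$ be the set of clusters meeting that ball, and define $\rho_{ig}$ from $V_{ig}$ as $\rho_i$ is defined from $V_i$. With $\delta_g=\theta_{g-1}-\theta_g$, set

$$
T_{ig}=2\delta_g1\{s\text{ is not constant on }V_{ig}\},\qquad T_\theta=\frac1n\sum_{i,g}T_{ig}.
$$

Let $\rho_\theta$ be the average of the $\rho_{ig}$ with weights proportional to $\mathbb ET_{ig}=2\delta_g(1-2^{1-|V_{ig}|})$, or zero if all weights vanish.

**Theorem 5.2.** For every network and every clustering,

$$
1-\eta\le\frac{\sup_{\mu\in\mathcal M_\theta}\mathbb E(\hat\tau-\tau)^2}{\sigma^2+\mathbb ET_\theta^2}\le1+2\rho_\theta .
$$

Appendix A.6 proves both theorems.

## 6 Conclusions

The penalized cut describes the worst-case MSE far beyond the regime in which it was derived, and where it fails, program (3) supplies the correction. We do not know whether the exponent $1/3$ in Theorem 3.1 is optimal, or what replaces $\mathcal J$ when Assumption 2 fails. The program in Theorem 3.2 grows rapidly with $M$, so Theorem 3.3 is the more practical check. Our results concern the difference in means with treatment probability one half, and they do not speed up the search over partitions.

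## Appendix A: Proofs

Write $h=\sum_A\hat h(A)\prod_{k\in A}s_k$ for the orthonormal expansion of a function of $s$, and let $N$ be standard normal.

Goldstein (2010) proves the following. If the $X_k$ are independent and centered, with total variance one, then the $L^1$ distance between the distribution functions of $\sum_kX_k$ and $N$ is at most $\sum_k\mathbb E|X_k|^3$. Under the quantile coupling this gives

$$
\mathbb E\Big|\sum_ka_ks_k-\|a\|_2N\Big|\le\max_k|a_k|. \tag{4}
$$

### A.1 Auxiliary lemma

Put $W=\phi L$ and

$$
T_i=\sum_jW_{ij}(1-s_{c(i)}s_{c(j)}),\qquad T=\frac1n\sum_iT_i,\qquad q_k=\frac1n\sum_{i:c(i)=k}\beta_i.
$$

Then $0\le T_i\le2\beta_i$, $\mathbb ET_i=\beta_i$, $0\le q_k\le p_k$ and $\sum_kq_k=\beta$. Also $T=\beta-\sum_{k<l}w_{kl}s_ks_l$, where $0\le w_{kl}\le p_k+p_l$ and $\sum_{k<l}w_{kl}=\beta$. Hence

$$
\operatorname{Var}T=\sum_{k<l}w_{kl}^2\le2\bar p\beta=2\eta\sigma\beta. \tag{5}
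$$

As an even function of $s$, $T$ is orthogonal to every linear form in $s$.

**Lemma A.1.** For $\mu\in\mathcal M$ we have $\hat\tau-\tau=S+R$, where $S=\sum_ka_ks_k$ with $|a_k|\le p_k$, and $R=n^{-1}\sum_iR_i$ with $(R_i)$ local and $|R_i|\le T_i$. Conversely:

(a) some $\mu\in\mathcal M$ gives $a_k=p_k-q_k$ and $R_i=-T_i$;

(b) under Assumption 2, every local family with $|R_i|\le T_i$ arises from some $\mu\in\mathcal M$ with $a_k=p_k-2q_k$.

*Proof.* Take

$$
a_k=\frac1n\sum_{i:c(i)=k}[\mu_i(\mathbf 1)+\mu_i(\mathbf 0)],\qquad R_i=2s_{c(i)}[\mu_i(D)-\mu_i(D_i\mathbf 1)].
$$

The decomposition follows from $2s_{c(i)}\mu_i(D_i\mathbf 1)=\mu_i(\mathbf 1)-\mu_i(\mathbf 0)+s_{c(i)}[\mu_i(\mathbf 1)+\mu_i(\mathbf 0)]$. The bounds follow from Assumption 1.

For (a), take $\mu_i(d)=\frac12-\sum_{j:c(j)\ne c(i)}W_{ij}(1-d_j)$.

For (b), set $\mu_i(d)=\frac12-\beta_i+\frac12s_{c(i)}R_i(s)$ if $d$ agrees on $\{i\}\cup\mathcal N_i$ with the assignment induced by some $s$. This is well defined by locality. Otherwise set $\mu_i(d)=\frac12-\beta_i$. The values lie in $[\frac12-2\phi,\frac12]$, and $\mu_i(\mathbf 1)=\mu_i(\mathbf 0)=\frac12-\beta_i$. The bound $|R_i|\le T_i$ gives the inequality in Assumption 1. ∎

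The weighted risk of $\mu$ is therefore

$$
\operatorname{Var}\hat\tau+\lambda(\mathbb E\hat\tau-\tau)^2=\mathbb ES^2+2\mathbb E[SR]+\mathbb ER^2+(\lambda-1)(\mathbb ER)^2. \tag{6}
$$

Part (a) shows that, for every $\lambda\ge0$,

$$
\mathcal B_\lambda\ge\sum_k(p_k-q_k)^2+\lambda\beta^2\ge\mathcal B_\lambda^*-2\bar p\beta. \tag{7}
$$

### A.2 Proof of Theorem 3.1

Units with $\beta_i=0$ have $R_i=0$. For the others write

$$
t_i=T_i/\beta_i=1-s_{c(i)}\sum_{l\ne c(i)}\omega_{il}s_l,
$$

where the $\omega_{il}$ are nonnegative and sum to one. Let $e$ denote either the family $t=(t_i)$ or the constant family $1$. For $S=\sum_ka_ks_k$ with $|a_k|\le p_k$, define

$$
\Psi_e(S)=\max_{(R_i)\text{ local},\ |R_i|\le\beta_ie_i}\mathbb E(S+R)^2,
$$

$$
\Lambda_e(S)=\max_{f\text{ local},\ |f_i|\le1}\Big\{2\beta\,\mathbb E[Se_If_I]-\beta^2\,\mathbb E\big[e_Ie_{I'}|f_I-f_{I'}|\big]\Big\}.
$$

In particular, $\mathcal J=\Lambda_1(Z)$.

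**Linearization.** We claim that

$$
\Psi_e(S)=\mathbb ES^2+\beta^2\,\mathbb E[e_Ie_{I'}]+\Lambda_e(S). \tag{8}
$$

By convexity, $\Psi_e$ is attained at $R_i=\beta_ie_if_i$ with $f_i\in\{-1,1\}$. For such $f$ we have $f_if_j=1-|f_i-f_j|$. Expanding the square gives (8), with $\Lambda_e$ restricted to sign-valued families.

This restriction loses nothing. Given any feasible $f$, replace $f_i$ by $\operatorname{sign}(f_i-\xi)$, using a single $\xi$ uniform on $[-1,1]$. Averaging over $\xi$ recovers both $f_i$ and $|f_i-f_j|$.

**Smoothing: the linear term.** We next show that $\Lambda_t$ and $\Lambda_1$ are close. Let $(e,e')$ be $(t,1)$ or $(1,t)$, and let $f$ attain $\Lambda_e(S)$.

Fix $\epsilon\in(0,1/2]$. Let $E_k$ average over $s_k$. Let $P$ be the averaging operator that resamples each sign independently with probability $\epsilon$; it multiplies $\hat h(A)$ by $(1-\epsilon)^{|A|}$. Put

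$$
h_i=e_if_i,\qquad g_i=PE_{c(i)}h_i .
$$

The family $g$ is local, and $|g_i|\le1$ because $E_{c(i)}e_i=1$. We evaluate it in the program $\Lambda_{e'}(S)$.

Let $k=c(i)$ and $S^\circ=S-a_ks_k$. Neither $S^\circ$ nor $g_i$ depends on $s_k$, so

$$
\mathbb E[S^\circ e_i'g_i]=\mathbb E[S^\circ g_i]=(1-\epsilon)\,\mathbb E[S^\circ h_i].
$$

Since $|h_i|\le2$, $\mathbb E|h_i|\le1$ and $\mathbb E|e_i'g_i|\le1$,

$$
\mathbb E[Se_i'g_i]\ge\mathbb E[Se_if_i]-2\bar p-2\epsilon\sigma. \tag{9}
$$

**Smoothing: the pair term.** Define $u_{il}\ge0$ by $u_{il}^2=\sum_{A\ni l}(1-\epsilon)^{2|A|}\hat h_i(A)^2$. Then

$$
\sum_lu_{il}^2\le4\sup_{v\ge0}v\exp(-2\epsilon v)\le1/\epsilon .
$$

Suppose $k=c(i)$ and $l=c(j)$ differ. Put $\Pi=E_kE_l$, $\bar g_i=P\Pi h_i$ and $\bar g_j=P\Pi h_j$. Then $\|g_i-\bar g_i\|_2\le u_{il}$ and $\|g_j-\bar g_j\|_2\le u_{jk}$. Direct expansion gives $\Pi(t_it_j)=1+\omega_{il}\omega_{jk}$. Since $e_i'e_j'\le4$, and $\bar g_i,\bar g_j$ do not depend on $s_k,s_l$,

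$$
\mathbb E\big[e_i'e_j'|g_i-g_j|\big]\le\mathbb E|\bar g_i-\bar g_j|+2\omega_{il}+4(u_{il}+u_{jk}).
$$

The difference $\bar g_i-P\Pi(e_jh_i)$ is zero if $e=1$. If $e=t$, it equals $\sum_{r\ne l}\omega_{jr}P\Pi(s_ls_rh_i)$. Multiplication by $s_ls_r$ sends the index $A$ to $A\triangle\{l,r\}$. The resulting term survives $\Pi$ only if $l\in A$, and it has degree at least $|A|-2$. Therefore

$$
\|\bar g_i-P\Pi(e_jh_i)\|_2\le(1-\epsilon)^{-2}u_{il}\le4u_{il},
$$

and likewise with $i$ and $j$ exchanged. Now $e_jh_i-e_ih_j=e_ie_j(f_i-f_j)$, and $P\Pi$ is a contraction in $L^1$. Hence

$$
\mathbb E\big[e_i'e_j'|g_i-g_j|\big]\le\mathbb E\big[e_ie_j|f_i-f_j|\big]+2\omega_{il}+8(u_{il}+u_{jk}). \tag{10}
$$

If $c(i)=c(j)$, the left side of (10) is at most $8$.

We have $\Pr(c(I')=l)=q_l/\beta\le\zeta:=\bar p/\beta$. By Cauchy–Schwarz, $\mathbb Eu_{I,c(I')}\le\sqrt{\zeta/\epsilon}$. Averaged over $(i,j)=(I,I')$, the errors in the pair term thus total at most $10\zeta+16\sqrt{\zeta/\epsilon}$. Together with (9), and using both choices of $(e,e')$,

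$$
|\Lambda_t(S)-\Lambda_1(S)|\le(14\eta+4\epsilon)\sigma\beta+16\sqrt{\eta/\epsilon}\;\sigma^{1/2}\beta^{3/2}.
$$

Take $\epsilon=\eta^{1/3}/2$. Since $\beta^2\mathbb E[t_It_{I'}]=\beta^2+\operatorname{Var}T$, (5) and (8) give $|\Psi_t(S)-\Psi_1(S)|\le C\eta^{1/3}\mathcal B_1^*$, uniformly in $S$.

**Upper bound.** By Lemma A.1, $\mathcal B_1\le\max_a\Psi_t(S)$. The function $\Psi_1(S)$ is convex in $a$. It is also even in each $a_k$, by the substitution $s_k\mapsto-s_k$. Its maximum over $|a_k|\le p_k$ is therefore $\Psi_1(Z)=\sigma^2+\beta^2+\mathcal J$.

**Lower bound.** Let $Q=\sum_kq_ks_k$, so that $\|Q\|_2^2\le\bar p\beta\le\eta\mathcal B_1^*$. The map $\sqrt{\Psi_t}$ is 1-Lipschitz in $L^2$, and $\Psi_t(Z)\le(\sigma+2\beta)^2$. By Lemma A.1(b),

$$
\mathcal B_1\ge\Psi_t(Z-2Q)\ge\Psi_t(Z)-C\sqrt\eta\,\mathcal B_1^*\ge\Psi_1(Z)-C'\eta^{1/3}\mathcal B_1^*.\qquad∎
$$

### A.3 Proof of Theorem 3.2

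Define $\mathcal J_M'$ like $\mathcal J_M$, but with $Z$ in place of $G$ and with $f_j$ a function of $(s_k)_{k\in V_{I_j}}$.

**Mean.** Restricting an optimizer of (3) to the sample shows that $\mathbb E\mathcal J_M'\ge\mathcal J$.

For the converse, choose an optimizer $(f_1,\dots,f_M)$ for each possible sample. The objective is concave, so by averaging over reorderings we may assume that permuting the sample permutes the optimizer. Put $F_i(s)=\mathbb E[f_1\mid s,\,I_1=i]$. This family is feasible in (3), and its linear term equals the expected linear term of $\mathcal J_M'$.

Given $(s,I_1)$, the variables $X_j=\mathbb E[f_1\mid s,I_1,I_j]-F_{I_1}$, $j\ge2$, are independent and centered. They satisfy $\mathbb E[f_1X_j]=\mathbb EX_j^2$. Bessel's inequality and symmetry give $\mathbb EX_j^2\le1/(M-1)$. Conditioning on $(s,I_1,I_2)$ and using Jensen's inequality,

$$
\mathbb E|f_1-f_2|\ge\mathbb E|F_{I_1}-F_{I_2}|-2/\sqrt{M-1}.
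$$

Hence $\mathbb E\mathcal J_M'\le\mathcal J+2\beta^2/\sqrt{M-1}$.

**Fluctuation.** Changing one sampled unit changes $\mathcal J_M'$ by at most $(2\beta\sigma+2\beta^2)/M$, because its function can be replaced by zero. The Efron–Stein inequality bounds the standard deviation of $\mathcal J'_M$ by $3\mathcal B_1^*/\sqrt M$.

**Gaussian replacement.** Fix the sample. Let $Z_A$ be the sum of $p_ks_k$ over the clusters counted in $v_A$. By (4), we can couple their signs with $G_A$, independently across $A$, so that $\mathbb E|Z_A-G_A|\le\bar p$.

Take a feasible family for either problem, and replace it by its conditional expectation given the variables of the other problem. Independence across $A$ makes the result feasible. The pair term does not increase, and the linear term changes by at most $2^{M+1}\beta\bar p$. Thus $|\mathcal J_M-\mathcal J'_M|\le2^M\eta\,\mathcal B_1^*$.

Finally, replace each standardized $G_A$ by a finitely valued function of it with $L^1$ error at most $2^{-M}/M$. The same coupling argument shows that the value changes by at most $2\beta\sigma/M$. The resulting problem is a finite linear program whose size depends only on $M$. ∎

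### A.4 Proofs of Theorem 3.3 and Corollary 3.4

**Theorem 3.3.** The lower bound is (7). For $\lambda\ge1$, the inequality $|R|\le T$ bounds (6) by $\mathcal B_\lambda^*+\operatorname{Var}T+2\mathbb E[SR]$.

Put $S_i=\sum_{k\in V_i}a_ks_k$. By locality, $\mathbb E[SR_i]=\mathbb E[S_iR_i]\le\mathbb E[|S_i|T_i]$. Flipping one sign changes $|S_i|$ by at most $2\bar p$, so $\big|\mathbb E[s_ks_l|S_i|]\big|\le\bar p$ for $k\ne l$. With (4),

$$
\mathbb E[|S_i|T_i]\le\beta_i(\mathbb E|S_i|+\bar p)\le\beta_i\big(\sqrt{2/\pi}\,\rho_i\sigma+2\bar p\big).
$$

Average over $i$ and apply (5). The bounds on the ratio follow from $2\sigma\beta\le\mathcal B_\lambda^*$. ∎

**Corollary 3.4.** Sufficiency follows from Theorem 3.3. For necessity, let $Z_i=\sum_{k\in V_i}p_ks_k$ and take $f_i=1-2\cdot1\{Z_i<-\beta\}$ in (3). Since $|f_i-f_j|\le(1-f_i)+(1-f_j)$,

$$
\mathcal J\ge4\beta\,\mathbb E(-Z_I-\beta)_+\ge4\beta\,\mathbb E(\rho\sigma N-\beta)_+-4\beta\bar p .
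$$

The second step uses (4) and Jensen's inequality in $\rho_I$.

If the condition fails, then along a subsequence $\rho\ge c$ and $c\le\beta/\sigma\le1/c$ for some $c>0$. On that subsequence $\liminf\mathcal J/\mathcal B_1^*>0$. Theorem 3.1 then gives $\liminf\mathcal B_1/\mathcal B_1^*>1$. ∎

### A.5 Proof of Theorem 3.5

The constants in $\lesssim$ depend only on $\lambda$ and $\bar\gamma$. Put $z=\beta/\sigma$, and note that $z\le\phi\sqrt K=x/\sqrt\kappa$.

**Trading bias for variance.** Fix $\mu$, and let $\mathcal D$ be its risk (6) minus $\mathcal B_\lambda^*$. Negating $(S,R)$ if necessary, assume $\mathbb ER\ge0$. Define

$$
U_i=T_i-R_i\in[0,4\beta_i],\qquad U=T-R,\qquad y=(\beta\,\mathbb EU)^{1/2}\le\beta .
$$

Then $(\mathbb ER)^2\le\beta^2-y^2$ and $\mathbb EU_i^2\le4\beta_i\mathbb EU_i$. With $\rho_*=\max_i\rho_i$, locality and Cauchy–Schwarz give

$$
|\mathbb E[SR]|=|\mathbb E[SU]|\le\frac{\rho_*\sigma}n\sum_i\|U_i\|_2\le2\rho_*\sigma y .
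$$

Let $\nu=\max_k\Pr(k\in V_I)$. The coefficient $\hat U_i(A)$ vanishes unless $A\subseteq V_i$. So for $A\ne\emptyset$, Cauchy–Schwarz gives $\hat U(A)^2\le\nu\beta\,n^{-1}\sum_{i:\beta_i>0}\hat U_i(A)^2/\beta_i$. Summing over $A$,

$$
\operatorname{Var}U\le4\nu y^2. \tag{11}
$$

Using $\operatorname{Var}R\le2\operatorname{Var}T+2\operatorname{Var}U$, we obtain

$$
\mathcal D\le(\mathbb ES^2-\sigma^2)+4\rho_*\sigma y+(8\nu-\lambda)y^2+2\operatorname{Var}T, \tag{12}
$$

where the first term is nonpositive. Using $\mathbb ER^2\le\mathbb ET^2$ instead, we obtain

$$
\mathcal D\le4\rho_*\sigma y-(\lambda-1)_+\,y^2+(1-\lambda)_+\,\beta^2+\operatorname{Var}T. \tag{13}
$$

**Upper bound.** By (2), $\bar p\beta/\mathcal B_\lambda^*=\eta z/(1+\lambda z^2)$ is $\lesssim\phi$. It is also $\lesssim K^{-1/2}$ if $\lambda>0$. So the downward deviation in (7) and the terms $\operatorname{Var}T$ are $\lesssim r_\lambda\mathcal B_\lambda^*$, and we omit them below.

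By (2), $\rho_*\lesssim\sqrt\kappa$. A given cluster belongs to $V_i$ for at most a share $\bar\gamma\kappa$ of the units. Hence $\nu\beta\le\bar\gamma\kappa\phi$, which gives $\nu z\lesssim x\sqrt\kappa$. There are three cases.

- If $\lambda=0$, then (12) gives $\mathcal D/\sigma^2\lesssim\sqrt\kappa z+\nu z^2\lesssim x+x^2$.

- If $\lambda>1$, use (13). If $0<\lambda\le1$ and $\nu\le\lambda/16$, use (12). Either way $\mathcal D\le C\sqrt\kappa\,\sigma y-cy^2$ with $c=c(\lambda)>0$ and $y\le\beta$. Thus $\mathcal D/\sigma^2\lesssim\min\{x,\kappa\}$.

- If $0<\lambda\le1$ and $\nu>\lambda/16$, then $z\lesssim x\sqrt\kappa$. Now (13) gives
$$
\mathcal D/\mathcal B_\lambda^*\lesssim\min\{x\kappa,\sqrt\kappa\}+(1-\lambda)\min\{x^2\kappa,1\}.
$$
This suffices for $\lambda=1$. For $\lambda<1$, note that the first term is at most $\min\{x,\kappa\}$ when $x\le1$, and at most $\min\{x^2\kappa,1\}$ when $x\ge1$.

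**Lower bound: upward deviations.** Take $K$ equal clusters, and choose $H\le K/m$ disjoint groups of $m$ clusters. Within each group form disjoint cliques, each with one unit from every cluster of the group. Let the cliques cover a share $\alpha\le1/2$ of the group, and leave all other units isolated.

The degrees are at most $m-1\le\Delta$, and $z=\alpha Hx\sqrt\kappa$. Since $n$ is free, every rational $\alpha\in(0,1/2]$ is available. The bound (14) below extends to the other values by continuity.

Let $X_h$ be the sum of the signs in group $h$, and let $f_h=\operatorname{sign}X_h$. Break ties with the sign of the group's first cluster, so that $f_h$ is odd. Apply Lemma A.1(b) with $R_i=T_if_h$ for $i$ in group $h$. Then

$$
R=\frac\beta H\sum_h\frac{m^2-X_h^2}{m(m-1)}\,f_h .
$$

The summands are independent and centered, and each fraction has mean one. So $\mathbb ER=0$ and $\mathbb ER^2\ge\beta^2/H$.

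Also $\mathbb ES^2\ge\sigma^2-4\beta/K$. Clusters in a group have $a_k=(1-2\alpha\phi)/K\ge1/(2K)$, since $\phi\le1/2$. As $\mathbb E|X_1|\sim\sqrt{2m/\pi}$ and $\mathbb E|X_1|^3=O(m^{3/2})$, for large $m$ we get

$$
2\mathbb E[SR]-\frac{4\beta}K\ge\frac\beta K\Big(\mathbb E|X_1|-\frac{\mathbb E|X_1|^3}{m^2}-4\Big)\ge\frac{\beta\sqrt m}{4K}.
$$

Therefore

$$
\mathcal E_\lambda\ge\frac{\sqrt\kappa\,z/4+(1/H-\lambda)z^2}{1+\lambda z^2}. \tag{14}
$$

With $H=\lfloor1/\kappa\rfloor$, every $0<z\le x/(4\sqrt\kappa)$ is available.

- For $\lambda=0$, the largest such $z$ gives $\mathcal E_0\ge(x+x^2)/16$.
- For $\lambda>0$, the choice $z=\min\{x/(4\sqrt\kappa),\sqrt\kappa/(8\lambda)\}$ gives $\mathcal E_\lambda\gtrsim\min\{x,\kappa\}$.

For $0<\lambda\le1$, the choice $H=1$ and $z=\min\{x\sqrt\kappa/2,1\}$ gives the third term of $r_\lambda$.

**Lower bound: downward deviations.** It remains to obtain the term $\chi=\min\{\phi,K^{-1/2}\}$ for $\lambda>0$. If $K\chi\lesssim1$, then $\chi\lesssim\min\{x,\kappa\}$ and we are done. So assume that $K\chi$ exceeds a large constant, which also makes $K$ large.

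Use the same network with $H=\lfloor K/2\rfloor$ groups of two clusters, and choose $\alpha$ so that $\chi/4\le\beta\le\chi/3$. Then $\rho_*^2=2/K$, $\nu\le3/K$ and $\operatorname{Var}T\le3\beta^2/K$.

Fix any $\mu$. The argument uses the range only through $|\mu_i|\le1/2$, so we may negate $\mu$ to have $\mathbb ER\ge0$. For a unit with a neighbor, list its own treatment first and put

$$
b_i=\mu_i(1,0)-\mu_i(\mathbf 1),\qquad b_i'=\mu_i(\mathbf 0)-\mu_i(0,1).
$$

Both are at most $\phi$, and $\mathbb EU_i=\phi-(b_i+b_i')/2$. Hence both are at least $\phi-2\mathbb EU_i$. The range restriction gives $-1+b_i'\le\mu_i(\mathbf 1)+\mu_i(\mathbf 0)\le1-b_i$. Therefore

$$
|\mu_i(\mathbf 1)+\mu_i(\mathbf 0)|\le1-\beta_i+2\mathbb EU_i,
$$

and this also holds for isolated units. It follows that $\mathbb ES^2\le K^{-1}\sum_k|a_k|\le(1-\beta+2y^2/\beta)/K$. By (12),

$$
\mathcal D\le-\frac\beta K+\frac{6y}K+\Big(\frac2{K\beta}+\frac{24}K-\lambda\Big)y^2+\frac{6\beta^2}K
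\le-\frac\beta K\Big(1-\frac{18}{\lambda K\beta}-6\beta\Big)\le-\frac\beta{2K}.
$$

The second step uses that the coefficient of $y^2$ is at most $-\lambda/2$. Since $\mu$ was arbitrary and $\mathcal B_\lambda^*\le(1+\lambda)/K$, we conclude that $\mathcal E_\lambda\gtrsim\chi$. ∎

### A.6 Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** Use Appendix A.1 with the given $W$ and $\beta_i=\sum_{j:c(j)\ne c(i)}W_{ij}$. The decomposition, the bound $|R_i|\le T_i$ and (5) are unchanged. The linear outcomes of Lemma A.1(a) lie in $\mathcal M_W$, so (7) gives the lower bound.

For $k\ne c(i)$, flipping $s_k$ changes $R_i$ by at most $2\sum_{j:c(j)=k}W_{ij}$, so $|\mathbb E[s_kR_i]|\le\sum_{j:c(j)=k}W_{ij}$. For $k=c(i)$, we have $|\mathbb E[s_kR_i]|\le\mathbb ET_i=\beta_i$. Hence $|\mathbb E[SR]|\le2\bar p\beta_W$. The MSE is thus at most $\sigma^2+\beta_W^2+6\eta\sigma\beta_W$. ∎

**Theorem 5.2, upper bound.** Fix $i$. For each $g\ge0$ and each configuration on the ball of radius $g$, the compatible values of $\mu_i$ lie in an interval of length $\theta_g$. By induction on $g$, choose each such interval inside the one chosen at radius $g-1$.

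Let $\ell_g(d)$ be the left endpoint. Then $\ell_0$ depends only on $d_i$, and $\ell_g\to\mu_i$. The increment $\ell_g-\ell_{g-1}$ lies in $[0,\delta_g]$ and depends only on the ball of radius $g$. So $R_i=\sum_{g\ge1}R_{ig}$, where $R_{ig}$ depends only on $(s_k)_{k\in V_{ig}}$ and $|R_{ig}|\le T_{ig}\le2\mathbb ET_{ig}$.

It follows that $|R|\le T_\theta$ and $|\mathbb E[SR_{ig}]|\le2\rho_{ig}\sigma\,\mathbb ET_{ig}$. The MSE is therefore at most

$$
\sigma^2+\mathbb ET_\theta^2+4\rho_\theta\,\sigma\,\mathbb ET_\theta\le(1+2\rho_\theta)(\sigma^2+\mathbb ET_\theta^2).
$$

**Theorem 5.2, lower bound.** Let $h_{ig}(d)$ indicate that $d$ is not constant on the ball of radius $g$ around $i$. Take

$$
\mu_i(d)=\frac12-\sum_{g:|V_{ig}|\ge2}\delta_g\big[d_ih_{ig}(d)+(1-d_i)(1-h_{ig}(d))\big].
$$

This $\mu$ belongs to $\mathcal M_\theta$. It gives $R=-T_\theta$, which is even in $s$. It also gives $a_k=p_k-q_k'$, with $q_k'\ge0$ and $\sum_kq_k'\le\mathbb ET_\theta$. Its MSE is at least

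$$
\sigma^2+\mathbb ET_\theta^2-2\eta\sigma\,\mathbb ET_\theta\ge(1-\eta)(\sigma^2+\mathbb ET_\theta^2).\qquad∎
$$
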